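# Moving sum statistics and invariance principles for renewal processes with correlated inter-event times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholds for moving sum (MOSUM) procedures are usually derived from a strong invariance principle, whose rate limits how small the bandwidth $h$ may be. We ask whether this limit is real for multivariate renewal processes on $[0,T]$ with correlated inter-event times. We show that a single non-zero correlation rules out approximation by any Gaussian process at a rate better than $T^{1/4}(\log T)^{1/2}$, whereas uncorrelated inter-event times admit the Komlós–Major–Tusnády rates. For equal intensities we then locate the bandwidths at which the Gumbel limit of the MOSUM statistic breaks down. With the covariance matrix as normalisation, it holds for $h\gg\sqrt T\log T$. With the variances alone, it holds for $h=T^\gamma$ with $\gamma<\min\{(1-\rho)/2,\,1/(1+\lambda)\}$, where $\rho$ is the largest absolute correlation and $\lambda$ the largest eigenvalue of the correlation matrix. On the other side of either boundary, a false alarm occurs with probability tending to one. Finally, we give a resampling threshold that is asymptotically exact on both sides of both boundaries.

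**Keywords:** Change point analysis, moving sum statistics, multivariate renewal processes, invariance principle, extreme values

**MSC2020 classification:** 60F17; 60K05, 60G70, 62M07

## 1 Introduction

Moving sum statistics detect changes in the intensity of a point process by comparing the numbers of events in two adjacent windows of length $h$. They have been used for neuronal spike trains (Messer et al. 2014), and their counterparts for time series are a standard tool for data segmentation (Eichinger and Kirch 2018). Small bandwidths are needed whenever changes may lie close together.

The threshold is normally calibrated by replacing the data with a Wiener process. For a univariate renewal process this costs very little, because the approximation holds at the same rates as those of Komlós, Major and Tusnády (1976) for partial sums. One might expect the same in several dimensions.

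There is, however, an obstacle. Suppose that the $i$-th inter-event times of the different components are correlated. Even if all intensities agree, by time $t$ the event counts of two components differ by an amount of order $\sqrt t$. The dependence therefore acts at a random lag, which long windows do not notice but short windows do. This paper determines the consequences for the invariance principle and for the MOSUM threshold.

### Connection to existing work

Invariance principles for this model go back to Csenki (1979) and Steinebach and Eastwood (1996). Kirch and Klein (2021) develop MOSUM segmentation for processes that satisfy an invariance principle, and they use this model with equal intensities in their simulations, with both full and diagonal normalisation. They point out that unequal intensities produce a growing deterministic lag. Our question arises from the random lag that remains when the intensities are equal.

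Their Gumbel limit requires $h/\log T$ to dominate the squared approximation error. We prove that for correlated inter-event times this forces $h\gg\sqrt T(\log T)^2$, whichever coupling is used. We then find the true boundary, describe what happens below it, and treat the diagonal normalisation, which their limit theorem does not cover for correlated components.

Inverting an approximation of the partial sums gives the almost sure rate $T^{1/4}(\log T)^{1/2}(\log\log T)^{1/4}$ (Horváth 1984), and this is exact for that particular coupling (see Deheuvels and Mason 1990). Better couplings remove the factor $T^{1/4}$ in one dimension (Csörgő, Horváth and Steinebach 1987) and for multivariate processes with common regeneration times (Bashtova and Shashkin 2020). We show that it cannot be removed here.

The closest lower bounds known to us are those of Deheuvels (1997, 1998) for the approximation of quantile processes by Kiefer processes. From there we take the idea of comparing local increments. Our bound concerns a different process and holds against Gaussian processes with arbitrary mean and covariance. Approximation by a randomly time-changed Gaussian process appears in Deheuvels (2000). Asymptotic independence of the local states of dependent renewal processes at finitely many time points is studied by Jacobovic and Kella (2017) and, for terminal transitions, by Kordalis and Trevezas (2026). A supremum over time behaves differently, because it can be dominated by the rare periods in which the components are synchronised.

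### Organization of the material

Section 2 introduces the model and gives the optimal rates in the invariance principle. Section 3 treats the two normalisations of the MOSUM statistic and the resampling threshold. Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Multivariate renewal processes

### 2.1 Model

**Assumption 2.1.** The vectors $\mathbf X_i=(X_{i,1},\dots,X_{i,p})'$, $i\ge1$, with $p\ge2$, are i.i.d. with positive entries and means $\mu_1,\dots,\mu_p$. Their covariance matrix is positive definite, and $E\|\mathbf X_1\|^r<\infty$ for some $r\ge4$.

We observe $\mathbf N(t)=(N_1(t),\dots,N_p(t))'$ for $0\le t\le T$, where
$$N_j(t)=\max\{i\ge0: X_{1,j}+\dots+X_{i,j}\le t\}.$$
Let $\boldsymbol\Xi$ be the covariance matrix of $(X_{1,j}/\mu_j)_{j\le p}$ and let $\mathbf R=(\rho_{jk})$ be the correlation matrix. Put
$$\rho=\max_{j\ne k}|\rho_{jk}|<1,\qquad \lambda=\lambda_{\max}(\mathbf R)\ge 1+\rho .$$
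We number the components so that $\rho=|\rho_{12}|$.

### 2.2 Examples

In the simulations of Kirch and Klein (2021), $p=3$ and each inter-event time is the sum of an individual and a shared Gamma variable. All moments exist, the means agree and all correlations equal $0.2$. Thus $\rho=0.2$ and $\lambda=1.4$.

Their other construction of dependent components forms linear combinations of independent renewal processes. It shares events in calendar time, so no lag arises and the univariate rates carry over. That construction is not the subject of this paper.

### 2.3 Optimal rates in the invariance principle

By a *Gaussian process* we mean an $\mathbb R^p$-valued process $\mathbf G$ with right-continuous paths and jointly Gaussian coordinates. Its mean, its covariance and its joint distribution with $\mathbf N$ are arbitrary. Write
$$\Delta_T(\mathbf G)=\sup_{0\le t\le T}\|\mathbf N(t)-\mathbf G(t)\|.$$

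**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(a) If $\rho=0$, then on a suitable probability space there is a Wiener process with drift $\mathbf G$ such that $\Delta_T(\mathbf G)=o(T^{1/r})$ a.s. If $\|\mathbf X_1\|$ has an exponential moment, the rate is $O(\log T)$.*

*(b) If $\rho>0$, the following lower bounds hold.*

*(i) For every family $(\mathbf G_T)$ of Gaussian processes,*
$$\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}P\big(\Delta_T(\mathbf G_T)\le\varepsilon\,T^{1/4}(\log T)^{1/2}\big)=0 .$$

*(ii) There is $c>0$, depending only on the law of $\mathbf X_1$, such that for every Gaussian process $\mathbf G$,*
$$\limsup_{T\to\infty}\frac{\Delta_T(\mathbf G)}{T^{1/4}(\log T)^{1/2}(\log\log T)^{1/4}}\ge c\quad\text{a.s.}$$

*Both orders are attained by the classical approximation $G_j(t)=t/\mu_j+W_j(t/\mu_j)$, where $\mathbf W$ is a suitable Wiener process with covariance matrix $\boldsymbol\Xi$.*

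**Remark 2.1.** Part (a) does not require independent components. In the situation of (b), each component can still be approximated by a Wiener process with drift at the rate in (a). The theorem says that such approximations cannot be jointly Gaussian.

## 3 The MOSUM statistic in the absence of changes

### 3.1 Moving sum statistics

For a process $\mathbf Z$ and a positive definite matrix $\mathbf A$ let
$$\mathbf M_t(\mathbf Z)=\frac{\mathbf Z(t+h)-2\mathbf Z(t)+\mathbf Z(t-h)}{\sqrt{2h}},\qquad \mathcal M_T(\mathbf A)=\sup_{h\le t\le T-h}\|\mathbf A^{-1/2}\mathbf M_t(\mathbf N)\| .$$

**Assumption 3.1.** The bandwidth $h=h_T$ satisfies $\log h/\log T\to\gamma\in(2/r,1)$.

Put $n=T/h$ and
$$a(n)=\sqrt{2\log n},\qquad b(n)=2\log n+\tfrac p2\log\log n+\log\tfrac32-\log\Gamma(\tfrac p2).$$
For a standard $p$-dimensional Wiener process $\mathbf B$ and $n\to\infty$,
$$a(n)\sup_{h\le t\le T-h}\|\mathbf M_t(\mathbf B)\|-b(n)\xrightarrow{\mathcal D}\mathcal E,\qquad P(\mathcal E\le x)=\exp(-2e^{-x}).\tag{3.1}$$
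See Steinebach and Eastwood (1996, Lemma 3.1) and Kirch and Klein (2021, Theorem 3.1). The usual procedure compares
$$\mathcal E_T(\mathbf A)=a(n)\mathcal M_T(\mathbf A)-b(n)$$
with a quantile of $\mathcal E$. If $\mathcal E_T(\mathbf A)\to\infty$ in probability, its false alarm probability tends to one at every nominal level.

In Sections 3.2 and 3.3 all means equal $\mu$. The asymptotic covariance matrix of $\mathbf N$ is then $\boldsymbol\Sigma=\operatorname{Cov}(\mathbf X_1)/\mu^3$, and we write $\mathbf D$ for its diagonal part. The autocorrelation of each coordinate of $\mathbf M_t(\mathbf B)$ at distance $yh$ is
$$\kappa(y)=\begin{cases}1-\frac32|y|,&|y|\le1,\\ \frac12|y|-1,&1\le|y|\le2,\\ 0,&|y|\ge2.\end{cases}$$
Informally, components $j$ and $k$ of $\mathbf M_t(\mathbf N)$ have correlation $\rho_{jk}\,\kappa(\mu(N_j(t)-N_k(t))/h)$. Proposition A.1 makes this precise by separating the lag from the noise that generates it.

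### 3.2 Normalisation by the covariance matrix

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold with equal means and $\rho>0$.*

*(a) If $h/(\sqrt T\log T)\to\infty$, then $\mathcal E_T(\boldsymbol\Sigma)\xrightarrow{\mathcal D}\mathcal E$.*

*(b) If $h/(\sqrt T\log T)\to0$, then $\mathcal E_T(\boldsymbol\Sigma)\xrightarrow{P}\infty$.*

*(c) If $h/\sqrt T\to c_0\in(0,\infty)$, then*
$$\frac{\mathcal M_T(\boldsymbol\Sigma)^2}{\log T}\xrightarrow{\mathcal D}\max_{0\le s\le1}\lambda_{\max}(\mathbf R^{-1}\mathbf R_s),\qquad (\mathbf R_s)_{jk}=\rho_{jk}\,\kappa\Big(\frac{\sqrt\mu\,(W_j(s)-W_k(s))}{c_0}\Big),$$
*where $\mathbf W$ is a Wiener process with covariance matrix $\boldsymbol\Xi$.*

By Theorem 2.1, part (a) includes bandwidths that the condition of Kirch and Klein excludes under every coupling. Part (c) shows that at $h\asymp\sqrt T$ the lag enters the leading order of the statistic.

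### 3.3 Normalisation by the variances

For $h\ll\sqrt T$ the components are uncorrelated in most windows, which suggests normalising by $\mathbf D$. Whether this works is decided by the remaining windows. Define
$$\gamma^*=\min\Big\{\frac{1-\rho}2,\ \frac1{1+\lambda}\Big\}<\frac12,\qquad 
\varphi(\gamma)=\begin{cases}\max\{1-\gamma,\ \frac{1+\rho}2,\ \lambda\gamma\},&\gamma<\frac12,\\ \lambda(1-\gamma),&\gamma\ge\frac12.\end{cases}$$

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold with equal means and $\rho>0$.*

*(a) $\mathcal M_T(\mathbf D)^2/(2\log T)\xrightarrow{P}\varphi(\gamma)$.*

*(b) If $\gamma<\gamma^*$, then $\mathcal E_T(\mathbf D)\xrightarrow{\mathcal D}\mathcal E$. If $\gamma>\gamma^*$, then $\mathcal E_T(\mathbf D)\xrightarrow{P}\infty$.*

**Remark 3.1.**

(a) The three terms in $\varphi$ come from three kinds of windows. About $T^{1-\gamma}$ windows have no synchronised components and variance $1$. About $T^{1/2}$ windows have a synchronised pair and largest variance $1+\rho$. About $T^\gamma$ windows near the origin have all components synchronised and largest variance $\lambda$.

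(b) For $p\le3$ we have $\lambda\le1+2\rho$ and hence $\gamma^*=(1-\rho)/2$. The second term in $\gamma^*$ can matter only for $p\ge4$.

(c) In the Gamma example, $\gamma^*=0.4$. The Gumbel threshold is correct with $\mathbf D$ for $\gamma<0.4$ and with $\boldsymbol\Sigma$ for $\gamma>0.5$. For $0.4<\gamma<0.5$ it fails with both.

(d) Both theorems remain true for estimators with $\sup_t\|\widehat{\mathbf A}_t^{-1/2}-\mathbf A^{-1/2}\|=o_P(1/\log T)$, because $\sup_t\|\mathbf M_t(\mathbf N)\|=O_P(\sqrt{\log T})$.

### 3.4 Threshold selection

The lag is observed, so it can be built into the threshold. To do so, we attach Gaussian weights to event numbers. Let $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ be i.i.d. standard normal vectors in $\mathbb R^p$, independent of the data. For estimators $\widehat{\boldsymbol\Xi}$ and $\widehat{\mathbf A}$ set
$$Z_j^\circ(t)=\sum_{i=1}^{N_j(t)}\big(\widehat{\boldsymbol\Xi}^{1/2}\boldsymbol\xi_i\big)_j,\qquad \mathcal M_T^\circ=\sup_{h\le t\le T-h}\|\widehat{\mathbf A}^{-1/2}\mathbf M_t(\mathbf Z^\circ)\| .$$
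Let $\beta_\alpha^\circ$ be the $(1-\alpha)$-quantile of $\mathcal M_T^\circ$ given the data.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold, with arbitrary means and correlations. Suppose that $\|\widehat{\boldsymbol\Xi}-\boldsymbol\Xi\|+\|\widehat{\mathbf A}-\mathbf A\|=o_P(1/\log T)$ for some positive definite $\mathbf A$. Then for every $\alpha\in(0,1)$,*
$$P\big(\mathcal M_T(\widehat{\mathbf A})\ge\beta_\alpha^\circ\big)\to\alpha .$$

By the law of the iterated logarithm, the sample moments of the first $\min_jN_j(T)$ vectors $\mathbf X_i$ give a sufficiently accurate $\widehat{\boldsymbol\Xi}$.

## 4 Discussion and Outlook

For renewal processes with correlated inter-event times, a bandwidth restriction near $\sqrt T$ is a property of the process, and neither more moments nor a better coupling removes it. It affects the calibration at a given level. Thresholds for the squared statistic that grow faster than $\log T$, as used in consistency proofs, still produce no false alarms asymptotically.

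We have not determined the limit laws on the two boundaries $h\asymp\sqrt T\log T$ and $\gamma=\gamma^*$, nor the best constants in Theorem 2.1. All results are asymptotic and concern a single regime. The size of these effects in small samples, and the evolution of the lag across change points, remain to be studied.

## A Appendix: Proofs

The positive constants $c,C$ do not depend on $T$ and may change from line to line. We abbreviate "with probability tending to one" by w.h.p. and write $\bar\Phi$ for the standard normal tail. Besides Anderson's inequality and Gaussian isoperimetry and concentration (see Ledoux and Talagrand 1991), we use four published results.

- **(R1)** Partial sums of $i$ centred i.i.d. vectors with $r\ge4$ moments can be coupled with a Wiener process of the same covariance, with a.s. error $o(i^{1/r})$ (Einmahl 1989). Under an exponential moment the error is $O(\log i)$ (Zaitsev 1998).
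- **(R2)** A univariate renewal process can be coupled on $[0,T]$ with a Wiener process with drift, with a.s. errors $o(T^{1/r})$ and $O(\log T)$ under the same respective conditions (Csörgő, Horváth and Steinebach 1987).
- **(R3)** Suppose each indicator $I_i$ is independent of the family of its non-neighbours in a graph. Then $|P(\sum I_i=0)-\exp(-\sum EI_i)|$ is at most $\sum_i(EI_i)^2+\sum_{i\sim i'}(EI_i\,EI_{i'}+E[I_iI_{i'}])$, the last sum running over ordered pairs of neighbours (Arratia, Goldstein and Gordon 1989).
- **(R4)** The maximum of $J$ centred jointly Gaussian variables with variances at least $\sigma^2$ has a distribution function with Lipschitz constant at most $(\sqrt{2\log J}+2)/\sigma$ (Nazarov's inequality; see Chernozhukov, Chetverikov and Kato 2017).

Except in the proof of Theorem 3.3, we take all $\mu_j=1$, so that $\boldsymbol\Sigma=\boldsymbol\Xi$. For Theorems 3.1 and 3.2 this is a change of the time unit. For Theorem 2.1 we pass to $N_j(\mu_jt)$ and $G_j(\mu_jt)$, which preserves Gaussianity and changes the time horizon by at most a constant factor. Put $\sigma_j^2=\Xi_{jj}$.

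By (R1) there is a two-sided Wiener process $\mathbf W$ with covariance matrix $\boldsymbol\Xi$ such that
$$X_{1,j}+\dots+X_{i,j}=i-W_j(i)+o(i^{1/r})\quad\text{a.s.}$$
It can be realised on an extension of any given probability space carrying $\mathbf N$. Let $\mathbf W^\dagger$ be an independent copy of $\mathbf W$. Let $\Omega_T$ be the event that $N_j(T)\le2T$ for all $j$ and
$$\|\mathbf W(x)-\mathbf W(y)\|+\|\mathbf W^\dagger(x)-\mathbf W^\dagger(y)\|\le C\sqrt{(|x-y|\vee1)\log T},\qquad |x|,|y|\le T^2,\tag{A.1}$$
$$|N_j(t)-t-W_j(N_j(t))|\le T^{1/r},\qquad 0\le t\le T,\ j\le p.\tag{A.2}$$

Almost surely, $\Omega_T$ holds for all large $T$. For (A.1) this follows from a union bound and the Borel–Cantelli lemma. For (A.2), note that $t$ lies between the partial sums with indices $N_j(t)$ and $N_j(t)+1$. This even gives the bound $o(T^{1/r})$, or $O(\log T)$ under an exponential moment.

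On $\Omega_T$, the two inequalities first give $|N_j(t)-N_j(s)|\le C(|t-s|+T^{1/r})$, and then
$$|N_j(t)-N_j(s)-(t-s)|\le C\sqrt{|t-s|\log T}+CT^{1/r},\qquad s,t\in[0,T].\tag{A.3}$$

In (A.2) the time change depends on $\mathbf W$. We remove this dependence by exchanging the coarse part of $\mathbf W$ for an independent copy. Put
$$\ell=h^{3/2},\qquad d_T=h^{3/4}\sqrt{\log T},\qquad \varepsilon_T=h^{-1/8}(\log T)^{3/4}+T^{1/r}h^{-1/2}.$$
Let a bar denote linear interpolation between the points of $\ell\mathbb Z$. Let $\mathcal G$ be the $\sigma$-field generated by $\overline{\mathbf W}$, and define
$$\tau_j(t)=\inf\{x\ge0:x-\overline W_j(x)\ge t\},\qquad \mathbf W^*=\mathbf W-\overline{\mathbf W}+\overline{\mathbf W^\dagger},$$
$$U_j(x)=\frac{W_j^*(x+h)-2W_j^*(x)+W_j^*(x-h)}{\sigma_j\sqrt{2h}} .$$

**Proposition A.1.** *Let $T^{2/r}\le h\le T/2$.*

*(a) The process $\boldsymbol\tau$ is $\mathcal G$-measurable. The process $\mathbf W^*$ is a Wiener process with covariance matrix $\boldsymbol\Xi$, independent of $\mathcal G$.*

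*(b) For large $T$, the following hold on $\Omega_T$ for all $s,t\in[0,T]$ with $|t-s|\le\ell$ and all $|x|,|y|\le3T$:*

- *(i) $|\tau_j(t)-N_j(t)|+|\tau_j(t)-\tau_j(s)-(t-s)|\le Cd_T$;*
- *(ii) $|M_{t,j}(\mathbf N)/\sigma_j-U_j(\tau_j(s)+t-s)|\le C\varepsilon_T$ if $h\le t\le T-h$;*
- *(iii) $|U_j(x)-U_j(y)|\le C\sqrt{(|x-y|\vee1)\,h^{-1}\log T}$.*

*Proof.* (a) The bridges $\mathbf W-\overline{\mathbf W}$ are independent of $\overline{\mathbf W}$, and $\overline{\mathbf W^\dagger}$ is an independent copy of $\overline{\mathbf W}$.

(b) By (A.1), on $[-4T,4T]$ both interpolations have slopes bounded by $Cd_T/\ell=o(1)$ and lie within $Cd_T$ of the interpolated paths. Hence they, and therefore $\mathbf W^*$, satisfy a bound of the form (A.1) there. This gives (iii).

The map $x\mapsto x-\overline W_j(x)$ has slopes in $[1/2,2]$ on $[0,4T]$. By (A.2) its value at $N_j(t)$ is $t+O(d_T)$. Together with (A.3) this gives (i).

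For (ii) let $x=\tau_j(s)+t-s$. By (i) and (A.3),
$$|N_j(t+y)-(x+y)|\le Cd_T\qquad\text{for }|y|\le h.\tag{A.4}$$
Therefore (A.2) and (A.1) give
$$\sqrt{2h}\,M_{t,j}(\mathbf N)=W_j(x+h)-2W_j(x)+W_j(x-h)+O\big(\sqrt{d_T\log T}+T^{1/r}\big).$$
By the slope bound, replacing $W_j$ with $W_j^*$ changes the right side by $O(hd_T/\ell)=O(h^{1/4}\sqrt{\log T})$. ∎

When we condition on $\mathcal G$ below, we use only those consequences of $\Omega_T$ that concern $\overline{\mathbf W}$ and $\boldsymbol\tau$. These define $\mathcal G$-measurable events, so the law of $\mathbf W^*$ is unaffected.

If $h\le\sqrt T\log T$, then (i) and (A.1)–(A.3) show that on $\Omega_T$
$$\sup_{0\le t\le T}|\tau_j(t)-t-W_j(t)|=o(\sqrt T).\tag{A.5}$$
Moreover,
$$\operatorname{Cov}(U_j(x),U_k(y))=\rho_{jk}\,\kappa((x-y)/h).\tag{A.6}$$

### A.1 Proofs of Section 2

The next lemma is a version of the known link between small ball probabilities and entropy (Kuelbs and Li 1993; van der Vaart and van Zanten 2008). We include the proof because we need the factor $1+\delta$.

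**Lemma A.2.** *Let $\mathbf g$ be a Gaussian vector with $P(\|\mathbf g\|_\infty\le z)\ge e^{-s}$, where $s,z>0$, and let $0<\delta<1$. Then there is a deterministic set $\mathcal F$ of at most $e^{17s/\delta^2}$ points such that*
$$P\Big(\min_{\mathbf f\in\mathcal F}\|\mathbf g-\mathbf f\|_\infty>(1+\delta)z\Big)\le e^{-s}.$$

*Proof.* Write $\mathbf g=E\mathbf g+\mathbf Q\boldsymbol\xi$ in law, with $\boldsymbol\xi$ standard normal. By Anderson's inequality, the symmetric set $S=\{\mathbf x:\|\mathbf Q\mathbf x\|_\infty\le z\}$ has Gaussian measure at least $e^{-s}\ge\bar\Phi(\sqrt{2s})$. Let $B$ be the Euclidean ball of radius $\sqrt{8s}$. By isoperimetry, $S+B$ has measure at least $1-e^{-s}$.

Choose a maximal family $\mathbf x_i\in B$ with $\|\mathbf Q(\mathbf x_i-\mathbf x_{i'})\|_\infty>\delta z$ for $i\ne i'$. The sets $S+2\mathbf x_i/\delta$ are disjoint. By the symmetry of $S$ and Jensen's inequality, each has measure at least $e^{-16s/\delta^2}e^{-s}$. Thus $\mathcal F=\{E\mathbf g+\mathbf Q\mathbf x_i\}$ has the required size. By maximality, $\mathbf g$ is within $(1+\delta)z$ of $\mathcal F$ whenever $\boldsymbol\xi\in S+B$. ∎

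We deduce that one Gaussian process cannot follow $\mathbf N$ at two lags that lead to different local variances. Put
$$L=\tau_1(T)-\tau_2(T),\qquad v=2+2\rho\,\kappa(L/h)\in[1,4].$$

**Lemma A.3.** *Let $\sqrt T\le h\le\sqrt T\log T$ and $0<\eta<1$. There is $\varepsilon>0$ such that for all large $T$, all $v_0\in[1,4]$ and all Gaussian processes $\mathbf G$, the event $A_T=\Omega_T\cap\{\Delta_T(\mathbf G)\le\varepsilon\sqrt{h\log T}\}$ satisfies*
$$\min\big\{P(A_T,\ v\le v_0),\ P(A_T,\ v\ge v_0+\eta)\big\}\le T^{-\varepsilon}.$$

*Proof.* Let $\delta=\eta/50$, $J=\lfloor T^{1/8}\rfloor$ and $z_0=\sqrt{2\log J}$. For $i=1,\dots,J$ put $s_i=iT^{5/8}\le\ell$ and
$$g_i=\frac{M_{T-s_i,1}(\mathbf G)}{\sigma_1}\pm\frac{M_{T-s_i,2}(\mathbf G)}{\sigma_2},\qquad y_i=U_1(\tau_1(T)-s_i)\pm U_2(\tau_2(T)-s_i),$$
where $\pm$ is the sign of $\rho_{12}$. Since $r\ge4$, the error $\varepsilon_T$ is bounded. By Proposition A.1 we can therefore choose $\varepsilon<\delta/8$ such that $\|\mathbf g-\mathbf y\|_\infty\le\delta z_0$ on $A_T$ for large $T$.

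The event $H=\{|L|\le T^{5/8}/2\}$ belongs to $\mathcal G$ and contains $\Omega_T$. On $H$, different $y_i$ use increments of $\mathbf W^*$ over disjoint sets. By (A.6) they are i.i.d. $N(0,v)$ given $\mathcal G$.

Suppose that the first probability in the lemma exceeds $T^{-\varepsilon}$. A union bound gives
$$P\big(H,\ v\le v_0,\ \|\mathbf y\|_\infty>(\sqrt{v_0}+\delta)z_0\big)\le2J^{-\delta}=o(T^{-\varepsilon}).$$
Hence $P(\|\mathbf g\|_\infty\le z)\ge1/T$ for $z=(\sqrt{v_0}+2\delta)z_0$. Take $\mathcal F$ from Lemma A.2 with $s=\log T$. By the choice of $\delta$,
$$(1+\delta)z+\delta z_0\le(\sqrt{v_0}+7\delta)z_0\le(1-\delta)\sqrt{v_0+\eta}\;z_0 .$$
The second probability in the lemma is therefore at most
$$\frac1T+\sum_{\mathbf f\in\mathcal F}P\big(H,\ \|\mathbf y-\mathbf f\|_\infty\le(1-\delta)\sqrt v\,z_0\big).$$
By Anderson's inequality given $\mathcal G$, each summand is at most $(1-2\bar\Phi((1-\delta)z_0))^J\le\exp(-J^\delta)$. There are at most $T^{17/\delta^2}$ summands, so the total is at most $2/T\le T^{-\varepsilon}$. ∎

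**Proof of Theorem 2.1.** (a) Let $\widehat{\mathbf X}_i$ be i.i.d. vectors with independent coordinates and the same marginals as $\mathbf X_i$. Let $\widehat{\mathbf N}$ be their counting process. Since $\rho=0$, both sequences have the same covariance matrix, so by (R1) both can be coupled with the same $\mathbf W$. Subtracting the two versions of (A.2), with their sharper error terms, and using (A.1) gives, uniformly in $t\le T$,
$$|N_j(t)-\widehat N_j(t)|\le C\sqrt{(|N_j(t)-\widehat N_j(t)|\vee1)\log T}+o(T^{1/r})\quad\text{a.s.}$$
Hence the left side is $o(T^{1/r})$. Under an exponential moment it is $O(\log T)$ by the same argument. Now apply (R2) independently to the independent components of $\widehat{\mathbf N}$.

(b) Let $\varsigma^2=\operatorname{Var}(X_{1,1}-X_{1,2})>0$. By (A.5), $L=W_1(T)-W_2(T)+o(\sqrt T)$ a.s.

(i) Fix $\delta>0$ and take $h=c_0\sqrt T$ with $c_0\ge1$. Then $v$ converges in distribution. The only atom of the limit comes from the event $|L|\ge2h$, and it has mass below $\delta$ if $c_0$ is large. We can thus choose $\eta<1$ with $3/\eta\in\mathbb N$ such that $P(|v-v_0|\le\eta)\le\delta$ for all $v_0\in\{1,1+\eta,\dots,4\}$ and all large $T$.

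Take $\varepsilon$ and $A_T$ from Lemma A.3, with $\mathbf G=\mathbf G_T$. If $P(A_T)>T^{-\varepsilon}$, let $v_0$ be the smallest grid point with $P(A_T,v\le v_0)>T^{-\varepsilon}$. Minimality and the lemma give
$$P(A_T)\le P(A_T,v\le v_0-\eta)+\delta+P(A_T,v\ge v_0+\eta)\le\delta+2T^{-\varepsilon}.$$
Since $P(\Omega_T)\to1$ and $\delta$ is arbitrary, (i) follows.

(ii) Take $h=\sqrt{T\log\log T}$ and let $T$ run through the powers of $2$. Put $\eta=\rho\min(1,\varsigma)$ and $v_0=2+2\rho-2\eta$. The law of the iterated logarithm holds along this sequence, so a.s. $|L|\ge\varsigma h$ infinitely often. Since $1-\kappa(y)\ge\min(1,|y|)$, it follows that a.s. $v\le v_0$ infinitely often. On the other hand, $v\to2+2\rho$ in probability, so $P(v\ge v_0+\eta)\to1$.

Take $\varepsilon$ from Lemma A.3. Suppose that the upper limit in (ii) is smaller than $\varepsilon$ with positive probability. Then with positive probability $A_T$ holds for all large $T$. In particular, $P(A_T,v\ge v_0+\eta)$ stays bounded away from zero. The lemma gives $P(A_T,v\le v_0)\le T^{-\varepsilon}$ for large $T$, which is summable. So a.s. $A_T\cap\{v\le v_0\}$ occurs only finitely often, a contradiction.

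Finally, by (A.1) and (A.2) the classical approximation has error at most
$$C\max_j\sup_{t\le T}\sqrt{(|N_j(t)-t|\vee1)\log T}+CT^{1/r}.$$
By (A.2), $\sup_{t\le T}|N_j(t)-t|$ is $O_P(\sqrt T)$ and a.s. $O(\sqrt{T\log\log T})$. Thus both orders are attained. ∎

### A.2 Proofs of Section 3

Under Assumption 3.1 we have $\varepsilon_T=O(T^{-c})$. The error in Proposition A.1(b)(ii) is therefore negligible even after multiplication by $a(n)$, and we omit it. For fixed $x\in\mathbb R$, the level $u_x=(x+b(n))/a(n)$ satisfies
$$u_x^2\sim2(1-\gamma)\log T,\qquad n\,u_x^p\,e^{-u_x^2/2}\asymp1.\tag{A.7}$$

For $\mathbf x\in\mathbb R^p$ write $\mathbf U(\mathbf x+s)=(U_j(x_j+s))_{j\le p}$. This process is stationary in $s$, with covariance matrix
$$\mathbf R(\mathbf x)=\big(\rho_{jk}\,\kappa((x_j-x_k)/h)\big)_{j,k}.$$
We use two observations repeatedly.

**(V) Variances.** A linear combination of values of the $U_j$ has the form $\sum_j\sigma_j^{-1}\int f_j\,dW_j^*$, with variance $\int\mathbf f'\mathbf R\mathbf f$. This lies between $\lambda_0:=\lambda_{\min}(\mathbf R)$ and $\lambda$ times its value for independent components. In particular, $\lambda_{\max}(\mathbf R(\mathbf x))\le\lambda$.

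**(D) Dependence.** Let $t_i\in[0,T]$ be equally spaced at distance $(y+3)h\le\ell$. Given $\mathcal G$, the process $\{\mathbf U(\boldsymbol\tau(t_i)+s):0\le s\le yh\}$ depends only on the increments of $\mathbf W^*$ in the $p$ intervals $[\tau_j(t_i)-h,\ \tau_j(t_i)+(y+1)h]$. By Proposition A.1(b)(i), w.h.p. these intervals are disjoint for fixed $j$ and different $i$. The processes then have a dependency graph of degree at most $2p^2$. In particular, any subfamily contains a fixed proportion of mutually independent members.

**Lemma A.4.** *Uniformly in $\mathbf x$ and for all large $u$, the following hold.*

*(a) For $\mathbf Q\in\{\mathbf I,\mathbf R^{-1/2}\}$ and $v\ge\lambda_{\max}(\mathbf Q\mathbf R(\mathbf x)\mathbf Q)$,*
$$P\Big(\sup_{0\le s\le h}\|\mathbf Q\mathbf U(\mathbf x+s)\|>u\Big)\le\exp\Big(-\frac{(u-C)^2}{2v}\Big).$$

*(b) We have*
$$P\Big(\sup_{0\le s\le h}\|\mathbf R^{-1/2}\mathbf U(\mathbf x+s)\|>u\Big)\ge c\,u^p\exp\Big(-\frac{u^2}2+c\,u^2\min\Big\{1,\frac{|x_1-x_2|}h\Big\}\Big).$$

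*Proof.* (a) The expected supremum is at most $C\sum_jE\sup_{0\le s\le h}|U_j(s)|$, which is a constant by scaling. Apply Gaussian concentration.

(b) The matrix $\mathbf E=\mathbf R(\mathbf x)-\mathbf R$ has zero diagonal. Its largest absolute entry $\eta$ satisfies
$$\rho\min\{1,|x_1-x_2|/h\}\le\eta\le3/2.$$
A $2\times2$ principal submatrix shows that $\lambda_{\max}(\mathbf E)\ge\eta$, and clearly $\|\mathbf E\|\le p\eta$. So $\mathbf R^{-1/2}\mathbf E\mathbf R^{-1/2}$ has largest eigenvalue at least $\eta/\lambda$ and norm at most $p\eta/\lambda_0$. For all unit vectors $\mathbf v$ in the cap of radius $\lambda_0/(4p\lambda)$ around a top eigenvector it follows that
$$\sigma^2(\mathbf v):=\operatorname{Var}\big(\mathbf v'\mathbf R^{-1/2}\mathbf U(\mathbf x)\big)\ge1+\eta/(2\lambda).$$
Also $\sigma^2(\mathbf v)\le\lambda/\lambda_0$.

Put $\mathbf w=\mathbf R^{-1/2}\mathbf v/\sigma(\mathbf v)$, so that $\xi(s,\mathbf v)=\mathbf w'\mathbf U(\mathbf x+s)$ is standard normal. For $s,\tilde s\in[0,h/3]$ we have $k:=\kappa((s-\tilde s)/h)\ge1/2$, and (V) gives
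$$\begin{aligned}d^2:=E\big(\xi(s,\mathbf v)-\xi(\tilde s,\tilde{\mathbf v})\big)^2&\ge\lambda_0\big\{k\|\mathbf w-\tilde{\mathbf w}\|^2+(1-k)(\|\mathbf w\|^2+\|\tilde{\mathbf w}\|^2)\big\}\\&\ge c\big(\|\mathbf v-\tilde{\mathbf v}\|^2+|s-\tilde s|/h\big).\end{aligned}$$

Let $s$ run through $hu^{-2}\mathbb Z\cap[0,h/3]$ and $\mathbf v$ through a maximal $u^{-1}$-separated subset of the cap. The number of pairs $(s,\mathbf v)$ is of order $u^{p+1}$. Let $Z$ count those with $\xi(s,\mathbf v)>\tilde u:=u(1+\eta/(2\lambda))^{-1/2}$. Then $Z>0$ implies the event in (b), and
$$EZ\ge cu^{p+1}\bar\Phi(\tilde u)\ge cu^p\exp(-u^2/2+c\eta u^2).$$
Since $\bar\Phi(y)e^{y^2/2}$ is decreasing, two of the variables both exceed $\tilde u$ with probability at most
$$\bar\Phi\big(2\tilde u/\sqrt{4-d^2}\big)\le\bar\Phi(\tilde u)\,e^{-\tilde u^2d^2/8}.$$
With one pair fixed, the sum of $e^{-\tilde u^2d^2/8}$ over the other pair is bounded. Hence $EZ^2\le C\,EZ$, and $P(Z>0)\ge(EZ)^2/EZ^2\ge c\,EZ$. ∎

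We divide time into blocks. Let $m=\lceil\log T\rceil$ and $t_i=h+i(m+3)h$, and let $K$ be minimal with $t_K\ge T-h$. Then $K\sim n/m$. By Proposition A.1, on the block $[t_i,t_{i+1}]$, $0\le i<K$, we may replace $\mathbf D^{-1/2}\mathbf M_{t_i+s}(\mathbf N)$ with $\mathbf U(\boldsymbol\tau(t_i)+s)$. Note also that $\|\boldsymbol\Sigma^{-1/2}\mathbf M_t\|=\|\mathbf R^{-1/2}\mathbf D^{-1/2}\mathbf M_t\|$.

**Proof of Theorem 3.1.** (a) The process $\mathbf V(t)=\mathbf R^{-1/2}(U_1(t),\dots,U_p(t))'$ is the MOSUM process of a standard Wiener process. By (3.1) it suffices to show that the suprema over $[h,T-h]$ of
$$F_1(t)=\|\mathbf V(t)\|\quad\text{and}\quad F_2(t)=\|\mathbf R^{-1/2}\mathbf U(\boldsymbol\tau(t))\|$$
differ by $o_P(1/\sqrt{\log T})$. A uniform modulus of continuity would lose a logarithm, so we compare them only where they are large.

We have $\sup_t|\tau_j(t)-t|=O_P(\sqrt T+d_T)=o_P(h/\log T)$. Choose $\theta=\theta_T\to0$ such that w.h.p. these suprema are at most $q=\theta h/\log T$. For $g\in q\mathbb Z\cap[0,T]$ put
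$$\zeta_g=C_0\sup_{|s|\le2q}\|\mathbf V(g+s)-\kappa(s/h)\mathbf V(g)\| .$$
Note that $(q/h)\max_g\|\mathbf V(g)\|=o_P(1/\sqrt{\log T})$. For a suitable constant $C_0$ we therefore have, uniformly in $g$, $|t-g|\le q$ and $i=1,2$,
$$\big|F_i(t)-\|\mathbf V(g)\|\big|\le\zeta_g+o_P(1/\sqrt{\log T}).\tag{A.8}$$

Fix $x$ and $\eta>0$, and let $u=u_x$. The variable $\zeta_g$ is independent of $\mathbf V(g)$. By the reflection principle, $P(u\zeta_g>y)\le Ce^{-cy^2/\theta}$. The tail of the $\chi$ distribution satisfies
$$P(\|\mathbf V(g)\|>u-y)\le Cu^{p-2}e^{-u^2/2+uy}\qquad\text{for all }y\ge0,$$
the bound being trivial for $y>u/2$. There are at most $Cnu^2/\theta$ grid points. By (A.7) and the Cauchy–Schwarz inequality,
$$P\big(\exists g:\ \|\mathbf V(g)\|+\zeta_g>u,\ u\zeta_g>\eta\big)\le\frac C\theta\,E\big[e^{u\zeta_0};\,u\zeta_0>\eta\big]\le\frac C\theta e^{-c\eta^2/\theta}\to0 .$$

Combined with (A.8), this shows that w.h.p. $|F_1(t)-F_2(t)|\le4\eta/u$ for all $t$ at which either function exceeds $u+\eta/u$. The suprema thus differ by at most $4\eta/u$ whenever $\sup F_1>u+\eta/u$. By (3.1), the limiting probability of the latter event tends to one as $x\to-\infty$. Since $\eta$ is arbitrary, (a) follows.

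(b) Let $s_i=4ih$ for $1\le i\le n/5$, and fix $\delta>0$. The expected proportion of indices with $|W_1(s_i)-W_2(s_i)|\le2\delta\sqrt T$ is at most $Cn^{-1}\sum_i\delta\sqrt{n/i}\le C\delta$. By Markov's inequality and (A.5), with probability at least $1-C\delta-o(1)$, at least half of the indices satisfy $|\tau_1(s_i)-\tau_2(s_i)|\ge\delta\sqrt T$.

This event belongs to $\mathcal G$. By (D) with $y=1$, at least $cn$ of the corresponding processes are conditionally independent. By Lemma A.4(b) and (A.7), the conditional probability that none of them exceeds $u_x$ is at most
$$\exp\Big\{-c\exp\big(cu_x^2\min\{1,\delta\sqrt T/h\}\big)\Big\}.$$
This tends to zero because $\sqrt T\log T/h\to\infty$. Now let $\delta\to0$.

(c) Let $\Lambda_i=\lambda_{\max}(\mathbf R^{-1}\mathbf R(\boldsymbol\tau(t_i)))$ and $\Lambda=\max_{i<K}\Lambda_i$. By (A.5), Brownian scaling and continuity, $\Lambda$ converges in distribution to the stated limit.

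Fix $\delta>0$. Since $n=T^{1/2+o(1)}$, Lemma A.4(a) and a union bound give $\mathcal M_T(\boldsymbol\Sigma)^2\le(\Lambda+\delta)\log T$ w.h.p. Conversely, by (A.5) and uniform continuity, w.h.p. at least $K/\log T$ indices satisfy $\Lambda_i\ge\Lambda-\delta$. Projecting on top eigenvectors and using (D), we obtain $T^{1/2+o(1)}$ conditionally independent centred normal variables with variances at least $\Lambda-\delta$. The square of their maximum exceeds $(\Lambda-2\delta)\log T$ w.h.p. ∎

For the diagonal normalisation we count the synchronised blocks. Put $w=3mh$. A pair $j\ne k$ is *close* in block $i$ if $|\tau_j(t_i)-\tau_k(t_i)|\le w$. A block without a close pair is *free*. For $\nu=1,2$ let $K_\nu$ be the number of blocks with at least $\nu$ close unordered pairs.

**Lemma A.5.** *If $\gamma<1/2$, then w.h.p. $K_1\le T^{1/2+o(1)}$ and $K_2\le T^{\gamma+o(1)}$.*

*Proof.* Fix $t=t_i\ge w^2$. Partition $\mathbb R^p$ into cubes $\mathbf z+[0,w)^p$ with $\mathbf z\in w\mathbb Z^p$. If $\Omega_T$ holds and $\mathbf N(t)$ lies in the cube at $\mathbf z$, then (A.1)–(A.3) give, for all $j$,
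$$|z_j-t|\le C\sqrt{t\log T}\le t/2,\qquad |W_j(z_j)-(z_j-t)|\le Cw .$$
The covariance matrix of $(W_j(z_j))_j$ dominates $(t/2)\boldsymbol\Xi$, so its density is at most $Ct^{-p/2}$. Each cube thus has probability at most $C(w/\sqrt t)^p$ on $\Omega_T$.

If $\nu\le2$ distinct pairs are close, then $\nu$ linearly independent differences $z_j-z_k$ are bounded by $3w$. This leaves at most $C(\sqrt{t\log T}/w)^{p-\nu}$ cubes. Hence
$$P(\Omega_T,\ \text{block $i$ has at least $\nu$ close pairs})\le C(\log T)^{p/2}(w/\sqrt{t_i})^\nu .$$
Now $t_i\ge iw/3$ and $K\le CT/w$, so
$$\sum_{i\ge1}\frac w{\sqrt{t_i}}\le C\sqrt T,\qquad\sum_{i\ge1}\frac{w^2}{t_i}\le Cw\log T.$$
Only $O(w)$ blocks have $t_i<w^2$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.2.** (a) *Upper bound.* The largest eigenvalue of $\mathbf R(\boldsymbol\tau(t_i))$ equals $1$ in a free block. It is at most $1+\rho$ if exactly one pair is close, and it is always at most $\lambda$.

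Let $u^2\sim2\beta\log T$ and $\gamma<1/2$. By Lemmas A.4(a) and A.5, w.h.p. the conditional probabilities of exceeding $u$ in some block of these three kinds are at most
$$T^{1-\gamma-\beta+o(1)},\qquad T^{1/2-\beta/(1+\rho)+o(1)},\qquad T^{\gamma-\beta/\lambda+o(1)},\tag{A.9}$$
respectively. For $\gamma\ge1/2$ we use the bound $T^{1-\gamma-\beta/\lambda+o(1)}$ for all blocks together. These bounds tend to zero if $\beta>\varphi(\gamma)$.

*Lower bound.* The squared maximum of $T^{\alpha+o(1)}$ independent $N(0,v)$ variables, divided by $2\log T$, tends to $\alpha v$ in probability. By Proposition A.1(b)(iii), shifting arguments of the $U_j$ uniformly by $o(h)$ does not affect such limits. We exhibit three families.

First, the $U_1(\tau_1(t_i))$ are conditionally independent and standard normal. This gives the lower bound $1-\gamma$.

Second, fix $0<\delta<\gamma$. For $t_i\le\min(T/2,h^2T^{-\delta})$ we have $\tau_j(t_i)=t_i+o(h)$, by (A.3) and Proposition A.1(b)(i). The vectors $(U_j(t_i))_j$ are i.i.d. $N(\mathbf 0,\mathbf R)$. Projecting on a top eigenvector and letting $\delta\to0$ gives the lower bound $\lambda\min(1-\gamma,\gamma)$.

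Third, let $\gamma<1/2$ and $w_0=h/\log T$, so that $w_0=o(\sqrt T)$. By scaling and the occupation time formula,
$$\frac{\operatorname{Leb}\{0\le x\le T/2:|W_1(x)-W_2(x)|\le w_0\}}{w_0\sqrt T}$$
converges in distribution to a positive multiple of a Brownian local time at zero, which is a.s. positive. Since $d_T=o(w_0)$, w.h.p. the set
$$\{x\in[2h,T/2]:|\overline W_1(x)-\overline W_2(x)|\le2w_0\}$$
contains $\lfloor\sqrt T/(\log T)^2\rfloor$ points at mutual distances at least $2h$. Choosing them from left to right makes them $\mathcal G$-measurable.

For such a point $x$ put $t=x-\overline W_1(x)$. The slope bound in the proof of Proposition A.1 gives $t\in[h,T-h]$, $\tau_1(t)=x$ and $|\tau_2(t)-x|\le4w_0=o(h)$. The variables $(U_1(x)\pm U_2(x))/\sqrt2$, with the sign of $\rho_{12}$, are conditionally i.i.d. $N(0,1+\rho)$. This gives the lower bound $(1+\rho)/2$ and proves (a).

(b) If $\gamma>\gamma^*$, then $\varphi(\gamma)>1-\gamma$, and the claim follows from (a) and (A.7).

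Now let $\gamma<\gamma^*$ and $u=u_x$, so that $\beta=1-\gamma$. The last two terms in (A.9) tend to zero, so only free blocks matter. By Lemma A.5 their number is $K(1-o_P(1))$. In a free block the $p$ coordinates use disjoint intervals, because $w>(m+5)h$. Given $\mathcal G$, the process $\mathbf U(\boldsymbol\tau(t_i)+s)$, $0\le s\le(m+3)h$, then has exactly the law of the MOSUM process $\mathbf V$ of a standard Wiener process.

Let $\pi(y)=P(\sup_{0\le s\le yh}\|\mathbf V(s)\|>u)$. Parts of $\mathbf V$ at distance at least $2h$ are independent. Hence (3.1) shows that $(1-\pi(3))^{\lfloor n/6\rfloor}$ is bounded away from zero, that is, $\pi(3)=O(1/n)$. We may therefore discard the final stretch of length $3h$ in every block, and the last block entirely, at a cost of $O((K+m)/n)=o(1)$. The same holds for $\mathbf V$, whose shortened blocks are independent. So (3.1) yields
$$K\pi(m)\to2e^{-x}.\tag{A.10}$$

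Let $I_i$ indicate an exceedance of $u$ in the shortened free block $i$. These indicators are not conditionally independent, because one component may later use the increments of $\mathbf W^*$ that another uses now.

Consider free blocks $i\ne i'$ and $s,s'\in[0,mh]$. By (A.6), the cross-covariance matrix of $\mathbf U(\boldsymbol\tau(t_i)+s)$ and $\mathbf U(\boldsymbol\tau(t_{i'})+s')$ has zero diagonal. It has at most one non-zero entry in each row, since two of them in columns $k\ne k'$ would force $|\tau_k(t_{i'})-\tau_{k'}(t_{i'})|\le4h$. The same is true for columns. Its norm is therefore at most $\rho$, and the combined vector in $\mathbb R^{2p}$ has a covariance matrix of norm at most $1+\rho$.

If $I_iI_{i'}=1$, the combined vector has norm greater than $\sqrt2\,u$ for some $(s,s')$. Gaussian concentration on each of $m^2$ squares of side $h$ gives
$$E[I_iI_{i'}\mid\mathcal G]\le m^2\exp\Big(-\frac{(\sqrt2u-C)^2}{2(1+\rho)}\Big)=n^{-2/(1+\rho)+o(1)} .$$
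By (D) with $y=m$, the error in (R3), applied given $\mathcal G$, is at most
$$CK\big(\pi(m)^2+n^{-2/(1+\rho)+o(1)}\big).$$
This tends to zero because $\rho<1$. With (A.10) we obtain $P(\sum_iI_i=0\mid\mathcal G)\to\exp(-2e^{-x})$ in probability. Taking expectations completes the proof. ∎

**Proof of Theorem 3.3.** Choose the time unit so that $\min_j\mu_j=1$. Construct $\mathbf W$, $\boldsymbol\tau$ and $\mathbf W^*$ from the variables $X_{i,j}/\mu_j$. For a path $\mathbf B$ put
$$Y_j(t;\mathbf B)=\frac{B_j(x+h/\mu_j)-2B_j(x)+B_j(x-h/\mu_j)}{\sqrt{2h}},\qquad x=\tau_j(\lfloor t\rfloor/\mu_j).$$
As in (A.4), $|N_j(t+y)-x-y/\mu_j|\le Cd_T$ for $|y|\le h$. The proof of Proposition A.1(b)(ii) treats each coordinate separately, so it gives $\mathbf M_t(\mathbf N)=\mathbf Y(t;\mathbf W^*)+O_P(\varepsilon_T)$ uniformly in $t$.

Let $\mathbf W^\circ$ be a two-sided Wiener process with covariance matrix $\boldsymbol\Xi$, independent of $(\mathbf N,\mathbf W)$, such that $\mathbf W^\circ(i)=\boldsymbol\Xi^{1/2}(\boldsymbol\xi_1+\dots+\boldsymbol\xi_i)$. Then
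$$Z_j^\circ(t)=\big(\widehat{\boldsymbol\Xi}^{1/2}\boldsymbol\Xi^{-1/2}\mathbf W^\circ(N_j(t))\big)_j.$$
Applying (A.1) to $\mathbf W^\circ$ gives, uniformly in $t$,
$$\mathbf M_t(\mathbf Z^\circ)=\mathbf Y(t;\mathbf W^\circ)+O_P\big(\varepsilon_T+\|\widehat{\boldsymbol\Xi}-\boldsymbol\Xi\|\sqrt{\log T}\big).$$

Let $S(\mathbf B)$ be the maximum of $\mathbf v'\mathbf A^{-1/2}\mathbf Y(t;\mathbf B)$ over $t\in[h,T-h]$ and over $\mathbf v$ in a $1/T$-net of the unit sphere with $O(T^{p-1})$ points. Both versions of $\mathbf Y$ are uniformly $O_P(\sqrt{\log T})$. Hence
$$\mathcal M_T(\widehat{\mathbf A})=S(\mathbf W^*)+o_P(1/\sqrt{\log T}),\qquad\mathcal M_T^\circ=S(\mathbf W^\circ)+o_P(1/\sqrt{\log T}).\tag{A.11}$$

Let $F$ be the distribution function of $S(\mathbf W^*)$ given $\mathcal G$. It is also the distribution function of $S(\mathbf W^\circ)$ given $(\mathbf N,\mathbf W)$. The maximum runs over $O(T^p)$ conditionally Gaussian variables, whose variances are bounded below by the argument in (V). By (R4), $F$ has Lipschitz constant at most $C\sqrt{\log T}$. In particular, $F(S(\mathbf W^*))$ is uniformly distributed on $[0,1]$.

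Let $F^\circ$ be the distribution function of $\mathcal M_T^\circ$ given the data, or equivalently given $(\mathbf N,\mathbf W)$. The Lipschitz bound and (A.11) give $\sup|F^\circ-F|=o_P(1)$ and
$$F^\circ(\mathcal M_T(\widehat{\mathbf A}))=F(S(\mathbf W^*))+o_P(1).$$
The event $\mathcal M_T(\widehat{\mathbf A})\ge\beta_\alpha^\circ$ occurs exactly when the left side is at least $1-\alpha$. Its probability therefore tends to $\alpha$. ∎
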